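\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathsf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Matheron's conjecture fails by an unbounded factor for stationary variograms, even under all the gap inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matheron conjectured that an explicit family of inequalities characterizes indicator variograms. The conjecture is known to be false, and Shepp's inequalities and the gap inequalities of Laurent and Poljak provide stronger necessary conditions. We show that these conditions do not characterize indicator variograms even approximately, and even for stationary models on the line. For every $k$ and $N$, there is a continuous stationary variogram on $\R^N$, with sill $1/4$ and finite range, that satisfies the gap inequalities on any number of points and is an indicator variogram on every set of $k$ points, but is not within any constant factor of an indicator variogram or of a madogram. Among the models that meet these requirements, this failure is generic in the sense of Baire. On the integers, for models bounded below by a small nugget $\varepsilon$, the worst factor lies between $(\log(1/\varepsilon))^{1/9}$ and a multiple of $\log(1/\varepsilon)$. The obstruction is a new explicit inequality for stationary madograms.
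\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Indicator Variograms, Madograms and Realizability}

Let $Z$ be a random field on a set $\X$ with values in $\{0,1\}$ and a constant mean. Its variogram is
\[
g(x,y)=\tfrac12\, P\{Z(x)\neq Z(y)\},\qquad x,y\in\X .
\]
Such \emph{indicator variograms} are the input of indicator kriging and indicator simulation. They are particular cases of \emph{madograms}, the mappings $\frac12\E|Z(x)-Z(y)|$ associated with real-valued random fields \citep{Matheron1989}. A model fitted to data need not belong to either class, and using it can then produce negative probabilities \citep{Dubrule2017}.

Exact characterizations exist. They take the form of corner-positive inequalities \citep{McMillan1955,Quintanilla2008}, of inequalities indexed by all square matrices \citep{EL2026}, or of the Gaussian mixture representations of Emery, Lantu\'ejoul, Mery and Maleki \citep{ELMM2026}. All are hard to apply to a given model.

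\subsection{The Need for Explicit Criteria}

In practice, two kinds of test are available. One can check explicit inequalities, such as those of Matheron \citep{Matheron1993}, those of Shepp \citep{Shepp1963}, or the gap inequalities \citep{Laurent1996}, which contain both. One can also decide realizability exactly on configurations of at most $k$ points, by linear programming.

Matheron conjectured that his inequalities are sufficient. Lachi\`eze-Rey \citep{Lachieze2013,Lachieze2015} disproved this on a finite set, and Emery et al.\ \citep{ELMM2026} raise the same question for Shepp's inequalities. A counterexample on a finite set leaves two hopes. The tests could still be sufficient for the continuous stationary models used in applications. Failing that, a stationary model that passes them could always lie within a constant factor of a valid one, so that it gives the right order of magnitude for the probability that two points differ. The second statement is true for the standard isotropic models (Proposition \ref{prop:iso}).

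\subsection{Aims and Scope}

This paper shows that both statements are false in general, even when the two kinds of test are combined. Section \ref{sec:review} recalls earlier work. Section \ref{sec:main} states the results, and Section \ref{sec:example} gives the example on which the construction is built. Sections \ref{sec:discussion} and \ref{sec:conclusions} contain a discussion and conclusions. Background material is in \ref{app:background}, the construction in \ref{app:refine}, and the remaining proofs in \ref{app:proofs}.

\section{Review of Known Results}
\label{sec:review}

All mappings $g$ on $\X\times\X$ are symmetric and vanish on the diagonal. If $\X$ is an abelian group and $g(x,y)$ depends only on $h=x-y$, we call $g$ \emph{stationary} and write $g(h)$.

\subsection{Necessary Conditions}

For $\lambda\in\R^n$, let $\gap(\lambda)=\min\{|\sum_i z_i\lambda_i| : z\in\{-1,1\}^n\}$. Every indicator variogram satisfies the \emph{gap inequalities}
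\begin{equation}
\label{gap}
\sum_{i=1}^n\sum_{j=1}^n\lambda_i\lambda_j\,[1-4g(x_i,x_j)]\ \geq\ \gap(\lambda)^2
\end{equation}
for all $n$, all $\lambda\in\R^n$ and all $x_1,\dots,x_n\in\X$, distinct or not. By homogeneity and continuity, it is equivalent to require them for integer weights.

These inequalities imply that $1-4g$ is positive semidefinite. Hence $g$ is a variogram and $0\le g\le\frac12$. Integer weights that add to $1$ give the hypermetric inequalities $\sum_{i,j}\lambda_i\lambda_jg(x_i,x_j)\le0$, which include the triangle inequality and Matheron's inequalities. Integer weights with an odd sum give the rounded positive semidefinite inequalities, which include Shepp's. Apart from the corner-positive criterion itself, (\ref{gap}) is the strongest condition reviewed in \citep{ELMM2026}.

\subsection{Results on Sufficiency}

On a finite set, madograms are the semi-distances that embed isometrically into $L_1$, and the hypermetric inequalities characterize them only up to six points \citep{DezaLaurent}. Without stationarity, a variogram that satisfies the triangle inequality can be arbitrarily far from every madogram \citep{KhotVishnoi}. This remains true when small subsets are required to embed into $L_1$ \citep{KhotSaket,RS}. There is also an invariant example on the Heisenberg group, which is not abelian \citep{LeeNaor,CK}.

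Stationarity is known to help. A norm that is a variogram is a madogram \citep{BDK}. On a finite abelian group of exponent $p$, a stationary variogram that satisfies the triangle inequality is within a factor $O(\log p)$ of a madogram. This is due to Austin, Naor and Valette \citep[Proposition 3.3]{ANV}, who suspected that the restriction on the exponent is unnecessary; see also \citep{Naor2010}. Stamoulis \citep{Stamoulis} gives abelian Cayley graphs on which the corresponding semidefinite relaxation loses a factor $16/15$.

\section{Main Results}
\label{sec:main}

Throughout, $k\geq2$ is a fixed integer.

\begin{definition}
A mapping $g$ is \emph{$k$-admissible} if it satisfies all the gap inequalities (\ref{gap}), with no bound on $n$, and its restriction to any set of at most $k$ points is an indicator variogram.
\end{definition}

\begin{definition}
The \emph{distortion} $D(g)\in[1,\infty]$ is the infimum of the numbers $D\geq1$ such that every finite subset of $\X$ carries a madogram $m$ with $g\le m\le Dg$.
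\end{definition}

The madogram is not required to be stationary. Thus $D(g)=\infty$ implies that no madogram $m$, and in particular no indicator variogram, satisfies $c_1g\le m\le c_2g$ with constants $c_1,c_2>0$.

\subsection{A New Necessary Condition}

For an even integer $R\geq2$, let $Q=\{-R,\dots,R\}^2\setminus\{0\}$.

\begin{theorem}
\label{thm:ineq}
Let $m$ be a stationary mapping on an abelian group that is a madogram on every finite subset. Given lags $a,b,w$, put $h_q=q_1a+q_2b$ and $\overline m(h)=\frac14[m(h-w)+2m(h)+m(h+w)]$. Then
\begin{equation}
\label{newineq}
m(w)\ \le\ \frac{m(a)+m(b)}{R}+4\sum_{q\in Q}\bigl[\,2\,\overline m(h_q)-\overline m(2h_q)\bigr].
\end{equation}
\end{theorem}

\subsection{Insufficiency of the Known Conditions}

\begin{theorem}
\label{thm:integers}
There is $\varepsilon_k>0$ such that, for every $\varepsilon\in(0,\varepsilon_k)$, some stationary $k$-admissible variogram $g$ on $\Z$ satisfies $g(h)\geq\varepsilon$ for all $h\neq0$ and
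\[
D(g)\ \geq\ \bigl(\log(1/\varepsilon)\bigr)^{1/9}.
\]
\end{theorem}

Let $\mathcal G_{k,N}$ be the set of continuous stationary $k$-admissible variograms on $\R^N$ such that $g(h)=\frac14$ for $|h|\geq1$. It is complete for the uniform distance. The following is the main result.

\begin{theorem}
\label{thm:main}
For every $N\geq1$, there is $g\in\mathcal G_{k,N}$ whose restriction to every nonempty open set has infinite distortion. The variograms with this property form a dense $G_\delta$ subset of $\mathcal G_{k,N}$.
\end{theorem}

\subsection{Cases Where the Distortion Is Controlled}

The next two propositions are elementary and show which hypotheses matter. The first uses the dyadic argument behind the result of Austin et al.\ \citep{ANV}. It shows that Theorem \ref{thm:integers} is optimal up to the value of the exponent.

\begin{proposition}
\label{prop:nugget}
Let $g$ be stationary on $\Z$ and satisfy the triangle inequality. Assume that $1-4g$ is positive semidefinite and that $g(h)\geq\varepsilon>0$ for $h\neq0$. Then $D(g)\le\pi\,(2+\log_2(1/\varepsilon))$.
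\end{proposition}

\begin{proposition}
\label{prop:iso}
Let $g(h)=\varphi(|h|)$ be bounded and continuous on $\R^N$ and satisfy the triangle inequality. If $N\geq2$, or if $\varphi$ is nondecreasing, then $D(g)<5$.
\end{proposition}

\section{An Example on a Lattice}
\label{sec:example}

Put $\kappa=2^{-16}/k$. For $y\in\Z^2$ and $\theta\in[0,1]$, let
\begin{equation}
\label{ell}
\ell_\theta(y)=2(y_1+\theta y_2),\qquad \nu(y)=\int_0^1|\ell_\theta(y)|\,d\theta .
\end{equation}
The norm $\nu$ is a madogram, generated by random half-planes. We now split each lattice point into two \emph{twins} at distance $\kappa$, and leave all the other distances unchanged.

\begin{example}
\label{ex:twin}
The mapping
\begin{equation}
\label{gamma}
\gamma(y,\sigma)=\nu(y)+\kappa\,\one_{y=0,\ \sigma\ \mathrm{odd}},\qquad (y,\sigma)\in\Z^2\times\Z,
\end{equation}
is a stationary variogram. It satisfies all the hypermetric inequalities and is a madogram on every set of $k$ points, but it is not a madogram.
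\end{example}

Informally, additivity along lines forces the boundaries of the excursion sets to be straight, and a random straight line almost never passes between two twins. Theorem \ref{thm:integers} is obtained by inserting this example at many successive scales, so that the violations of (\ref{newineq}) add up.

\section{Discussion}
\label{sec:discussion}

\subsection{The Method}

Summing over scales the failure of a set to be monotone along lines is an idea of Cheeger and Kleiner \citep{CK} and of Lee and Raghavendra \citep{LR}. Randomly shifted grids are also a standard tool. The difficulty here is to preserve, at every scale, inequalities that involve arbitrarily many points with arbitrary weights.

We do so by showing that, once the weights are fixed, the random half-planes can be rearranged so as to lower the variance of the weighted sum by at least as much as the twins do (Lemma \ref{lem:twin}). The rearrangement depends on the weights, so it does not yield a single random field.

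\subsection{Limits of the Results}

By Proposition \ref{prop:iso}, the variograms of Theorem \ref{thm:main} are neither isotropic in dimension $N\geq2$ nor monotone in dimension $1$. The theorem therefore does not decide the status of the spherical model. The distributions that realize a $k$-admissible variogram on different sets of $k$ points are not claimed to be marginals of one another. Finally, (\ref{gap}) should not be confused with the matrix gap inequalities of \citep{EL2026}, which are necessary and sufficient.

\section{Conclusions}
\label{sec:conclusions}

The inequalities of Matheron, Shepp, and Laurent and Poljak, together with any tests of the variogram on a bounded number of points, do not characterize stationary indicator variograms up to any constant factor. Further conditions are needed, and (\ref{newineq}) is one of them. It remains to find the correct exponent in Theorem \ref{thm:integers}, and to decide whether consistent stationary distributions of some fixed order force a bounded distortion.

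\appendix

\section{Background}
\label{app:background}

A \emph{cut} is a mapping $\delta(x,y)=\one_{z(x)\neq z(y)}$ with $z:\X\to\{0,1\}$. On a finite set, madograms are exactly the nonnegative combinations of cuts. One inclusion follows from $|u-u'|=\int|\one_{u>t}-\one_{u'>t}|\,dt$, and the other by taking a multiple of a random indicator. They therefore form a closed cone. It follows that $D$ is lower semicontinuous for pointwise convergence. It is also unchanged when $g$ is multiplied by a positive constant.

\begin{lemma}
\label{lem:closure}
The $k$-admissible mappings form a convex set that is closed under pointwise limits and contains the indicator variograms. If $g$ is $k$-admissible, then so are
\begin{enumerate}
\item $(x,y)\mapsto\E\, g(\Pi(x),\Pi(y))$, for any random map $\Pi$ into a countable set on which $g$ is defined;
\item $g+g_0-4gg_0$, for any indicator variogram $g_0$.
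\end{enumerate}
\end{lemma}

\begin{proof}
On a finite set, indicator variograms form the convex hull of the mappings $\delta/2$, since a constant mean is obtained by exchanging $0$ and $1$ with probability $\frac12$. This gives everything but the last claim.

For that claim, write $1-4g_0(x,y)=\E[Y(x)Y(y)]$ with $Y=\pm1$, and note that $1-4(g+g_0-4gg_0)=(1-4g)(1-4g_0)$. Apply (\ref{gap}) to the weights $\lambda_iY(x_i)$, which have the same gap as $\lambda$, and take expectations. On $k$ points, multiply two independent $\pm1$ fields.
\end{proof}

For $\Gamma=\Z^d$, let $\mathcal M(\Gamma)$ be the set of stationary mappings that are madograms on every finite subset. For a finitely supported nonnegative measure $A$ on $\Gamma$, write $A(m)=\int m\,dA$. A \emph{certificate} is a pair $(A,B)$ of such measures with $B(m)\le A(m)$ for all $m\in\mathcal M(\Gamma)$.

\begin{lemma}
\label{lem:cert}
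Let $(A,B)$ be a certificate on $\Gamma$, $\chi:\Gamma\to\X$ a group homomorphism, and $g$ a stationary mapping on $\X$ with $D(g)<\infty$. Then $B(g\circ\chi)\le D(g)\,A(g\circ\chi)$.
\end{lemma}

\begin{proof}
Let $D>D(g)$. On the box $[-2j,2j]^d$, choose a madogram $m_j$ between $g\circ\chi$ and $D\,g\circ\chi$. For $x,y\in[-j,j]^d$, average $m_j(x+u,y+u)$ over $u\in[-j,j]^d$. These averages are madograms with the same bounds. A subsequence converges pointwise to a stationary limit $m\in\mathcal M(\Gamma)$. Hence $B(g\circ\chi)\le B(m)\le A(m)\le D\,A(g\circ\chi)$.
\end{proof}

\section{Refining an Admissible Variogram}
\label{app:refine}

Below, $\theta$ is uniform on $[0,1]$. From (\ref{ell}),
\begin{equation}
\label{small}
P\{|\ell_\theta(y)|\le\delta\}\le\delta\qquad\text{for } y\in\Z^2\setminus\{0\},\ 0<\delta<2 .
\end{equation}

\subsection{A Variance Inequality}

Let $w_0,w_1:\Z^2\to\R$ be finitely supported, and put $W=w_0+w_1$. At each site $y$ with $w_0(y)w_1(y)>0$, place two \emph{atoms} with weights $w_0(y)$ and $w_1(y)$. At each other site with $W(y)\neq0$, place one atom with weight $W(y)$. Write $w(I)$ for the total weight of a set $I$ of atoms, and $\Sigma$ for the finite set of all the values $w(I)$. Define
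\[
F_\theta(t)=\sum_yW(y)\,\one_{\ell_\theta(y)\geq t}\ \in\Sigma,\qquad
\overline F_\theta(s)=\int_{s-1/2}^{s+1/2}F_\theta(t)\,dt .
\]
Let $u_-=u_-(\theta,s)$ be the largest element of $\Sigma$ that is at most $\overline F_\theta(s)$, and $u_+$ the smallest that is at least $\overline F_\theta(s)$. Put
\[
V(\theta,s)=\int_{s-1/2}^{s+1/2}(F_\theta(t)-u_-)(F_\theta(t)-u_+)\,dt,\qquad
V=\int_0^1\!\!\int_\R V(\theta,s)\,ds\,d\theta .
\]
The integrand is nonnegative. The quantity $V(\theta,s)$ is the variance saved when $F_\theta(s+\zeta)$, with $\zeta$ uniform on $[-\frac12,\frac12]$, is replaced by a variable with the same mean and with values in $\{u_-,u_+\}$.

\begin{lemma}
\label{lem:twin}
$\sum_yw_0(y)w_1(y)\le2^{15}\,V$.
\end{lemma}

\begin{proof}
We may assume that there is at least one atom. Call \emph{hole} an open interval between consecutive elements of $\Sigma$, and let $G$ be the largest length of a hole. Set $\delta=1/32$. The variable $\theta$ is often omitted.

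\emph{Step 1: a decomposition.} For $|t-s|\le\frac12$, write
\[
F(t)-\overline F(s)=b(s,t)+\varrho(s,t),
\]
where $b(s,t)=u_+-\overline F(s)$ if $F(t)\geq u_+$, and $b(s,t)=u_--\overline F(s)$ otherwise. Then $|b|\le G$ and $|b(s,t)-b(s,t')|\le u_+-u_-\le G$. Moreover,
\begin{equation}
\label{Vrho}
V=\iiint|\varrho|\,\bigl(|\varrho|+u_+-u_-\bigr)\,dt\,ds\,d\theta .
\end{equation}
Integrating the decomposition over $s\in[t-\frac12,t+\frac12]$ gives $H=H_b+H_\varrho$ in $L^2(d\theta\,dt)$, where
\[
H(t)=\sum_yW(y)\,\psi(\ell_\theta(y)-t),\qquad \psi(u)=\tfrac12\sgn(u)(1-|u|)_+^2 .
\]
By (\ref{Vrho}) and Jensen's inequality, $\|H_\varrho\|^2\le V$. The windows centered at $t$ and $t+\delta$ share an interval $S_t$ of length $1-\delta$, so
\begin{equation}
\label{osc}
\Bigl|H_b(t)-H_b(t+\delta)-\int_{S_t}[b(s,t)-b(s,t+\delta)]\,ds\Bigr|\le2\delta G .
\end{equation}
In particular, $|H_b(t)-H_b(t+\delta)|\le(1+\delta)G$.

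\emph{Step 2: orthogonality.} Let $\Phi$ be the convolution of two bounded odd functions supported in $[-1,1]$. It is even, has integral zero, and vanishes outside $(-2,2)$. Its primitive $\int_0^u\Phi$ therefore vanishes on $2\Z$. It follows that
\[
\int_0^1\Phi(\ell_\theta(y))\,d\theta=0\qquad\text{for } y\in\Z^2\setminus\{0\}.
\]
Let $\phi(u)=\delta^{-1}\sgn(u)\one_{|u|<\delta}$ and $\phi_y(\theta,t)=\phi(\ell_\theta(y)-t)$. By the last identity, the $\phi_y$ are orthogonal, with $\|\phi_y\|^2=2/\delta=64$, and
\begin{equation}
\label{invert}
\langle H,\phi_y\rangle=c_0W(y),\qquad c_0=\frac1\delta\int_0^\delta(1-u)^2du\geq1-\delta .
\end{equation}
For any $f$, $\langle f,\phi_y\rangle$ is the mean of $f(\theta,t)-f(\theta,t+\delta)$ when $t$ is uniform on $(\ell_\theta(y)-\delta,\ell_\theta(y))$. Hence $|\langle H_b,\phi_y\rangle|\le(1+\delta)G$.

Call $y$ \emph{large} if $|W(y)|\geq\frac54G$. For such a site,
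\[
|\langle H_\varrho,\phi_y\rangle|\geq(1-\delta)|W(y)|-(1+\delta)G\geq|W(y)|/8 .
\]
Bessel's inequality gives
\begin{equation}
\label{large}
\sum_{y\ \mathrm{large}}W(y)^2\le2^{12}V .
\end{equation}

Call an atom \emph{light} if its absolute weight is less than $\frac34G$, and let $M$ be the total absolute weight of the light atoms. A site that has two atoms and is not large carries a light atom. Since $w_0w_1\le W^2/4$,
\[
\sum_yw_0(y)w_1(y)\le2^{10}V+\tfrac54GM .
\]
It is therefore enough to prove that
\begin{equation}
\label{goal}
GM\le2^{14}V .
\end{equation}

\emph{Step 3: light atoms cannot cross a long hole.} Let $(u,u')$ be a hole of length at least $\frac34G$, and let $I,I'$ be sets of atoms with $w(I)\le u$ and $w(I')\geq u'$. Add to $I$ the missing positive light atoms and remove from it the negative ones, one at a time. No step can cross the hole, so the weight remains at most $u$. Perform the opposite operations on $I'$. This shows that
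\begin{equation}
\label{cross}
[u-w(I)]+[w(I')-u']\ \geq\ M(I,I'),
\end{equation}
where $M(I,I')$ is the total absolute weight of the light atoms that either lie outside $I\triangle I'$, or are positive and lie in $I'\setminus I$.

Now pass from the set of all negative atoms to the set of all positive atoms, changing one atom at a time. Some step crosses a hole of length $G$, and the atom changed in that step is not light. By (\ref{cross}), its absolute weight is at least $G+M$. Changing all signs if needed, assume that this atom is positive, and let $y_*$ be its site. All the atoms at $y_*$ are positive, so $W(y_*)\geq G+M$.

If $M\geq G/4$, then $y_*$ is large and $4GM\le W(y_*)^2$, so (\ref{goal}) follows from (\ref{large}). If $M<G/4$ and $V>2^{-16}G^2$, then (\ref{goal}) is immediate. It remains to treat the case $V\le2^{-16}G^2$.

\emph{Step 4: the remaining case.} Consider triples $(\theta,t,s)$ under the following measure $\mathsf P$, whose mass is $1-\delta$. The variable $\theta$ is uniform, $t$ is uniform on $(\ell_\theta(y_*)-\delta,\ell_\theta(y_*))$, and $s$ has Lebesgue measure on $S_t$. Let $E$ be the set where $b(s,t)-b(s,t+\delta)\geq\frac34G$. By (\ref{invert}) and (\ref{osc}),
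\[
(1-\delta)G\le\langle H,\phi_{y_*}\rangle\le\tfrac34G+\tfrac14G\,\mathsf P(E)+2\delta G+8\sqrt V .
\]
As $8\sqrt V\le G/32$, we get $\mathsf P(E)\geq\frac12$.

On $E$, the interval $(u_-,u_+)$ is a hole of length at least $\frac34G$, with $F(t+\delta)\le u_-$ and $F(t)\geq u_+$. Apply (\ref{cross}) to the sets $I$ and $I'$ of atoms counted in $F(t+\delta)$ and $F(t)$. A light atom at $y_*$ always contributes to $M(I,I')$. A light atom at another site $y$ contributes unless $|\ell_\theta(y-y_*)|\le\delta$. By (\ref{small}),
\[
\int_E\bigl(|\varrho(s,t)|+|\varrho(s,t+\delta)|\bigr)\,d\mathsf P\ \geq\ (\tfrac12-\delta)M .
\]
For fixed $\theta$, the variables $t$ and $t+\delta$ range over disjoint intervals of length $\delta$. Thus (\ref{Vrho}) gives $V\geq\frac34G\,\delta\,(\frac12-\delta)M\geq2^{-7}GM$, which proves (\ref{goal}).
\end{proof}

\subsection{The Refined Variogram}

Let $g$ be stationary and $k$-admissible on $\Gamma=\Z^d$. Fix an even integer $R\geq2$, lags $v_1,\dots,v_n\in\Gamma$, an integer $\Lambda\geq1$ and $\tau>0$ such that
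\[
L_\alpha:=g(v_\alpha)/\tau\ \geq\ 8n\Lambda,\qquad \alpha=1,\dots,n .
\]
Let $\Gamma'=\Gamma^Q\times(\Z^2\times\Z)^n$. Its points are written $p=((x_q)_{q\in Q},(y_\alpha,\sigma_\alpha)_{\alpha\le n})$. Let $\iota_q:\Gamma\to\Gamma'$ and $j_\alpha:\Z^2\times\Z\to\Gamma'$ be the inclusions of the factors.

Partition $(\Z^2)^n$ into cubes of side $\Lambda$, using a grid with a uniform random offset. Two points of $\Gamma'$ belong to the same \emph{cell} if they have the same $(x_q)$ and their $(y_\alpha)$ lie in the same cube. Let $C(p)$ be the cell of $p$. Independently, draw $\theta$, draw $\xi_\alpha$ uniformly in $[0,L_\alpha]$ for each $\alpha$, and draw $\zeta_C$ uniformly in $[-\frac12,\frac12]$ for each cell $C$. Define a random map $\Pi:\Gamma'\to\Gamma$ by
\[
\Pi(p)=\sum_{q\in Q}\sgn(\ell_\theta(q))\,x_q+\sum_{\alpha=1}^n\Bigl\lfloor\frac{\ell_\theta(y_\alpha)-\zeta_{C(p)}-\xi_\alpha}{L_\alpha}\Bigr\rfloor v_\alpha .
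\]
The refined variogram is
\begin{equation}
\label{refined}
\begin{split}
g'(p,p')={}&\E\,g(\Pi(p)-\Pi(p'))\\
&+\kappa\tau\,P\{C(p)=C(p')\}\sum_{\alpha=1}^n\one_{y_\alpha=y'_\alpha,\ \sigma_\alpha-\sigma'_\alpha\ \mathrm{odd}} .
\end{split}
\end{equation}
It is stationary. Indeed, a translation of $\Gamma'$ shifts the grid, shifts each $\xi_\alpha$ modulo $L_\alpha$, and adds a common random vector to all the values of $\Pi$.

\begin{lemma}
\label{lem:admissible}
The mapping $g'$ is $k$-admissible.
\end{lemma}

\begin{proof}
Fix the partition and $\theta$. Let $I_{C,\alpha}$ be the smallest interval containing $\ell_\theta(y_\alpha)+[-\frac12,\frac12]$ for all $p\in C$. Its length is at most $4\Lambda$. Say that $\alpha$ \emph{crosses} $C$ at $s$ if $s\in I_{C,\alpha}\cap(\xi_\alpha+L_\alpha\Z)$. There is at most one such $s$, and it has density $1/L_\alpha$ on $I_{C,\alpha}$. Independently of $\xi_\alpha$, the probability that no other index crosses $C$ is at least $1-\sum_\beta4\Lambda/L_\beta\geq\frac12$.

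Call $C$ \emph{$\alpha$-simple} if $\alpha$ is the only index that crosses it. In that case there is $o\in\Gamma$, not depending on $\zeta_C$, such that
\begin{equation}
\label{simple}
\Pi(p)=o+\one_{\ell_\theta(y_\alpha)\geq s+\zeta_C}\,v_\alpha,\qquad p\in C .
\end{equation}

\emph{Gap inequalities.} Fix points $p_i$ and weights $\lambda_i$. Since $1-4g$ is positive semidefinite, there are unit vectors $U(x)$ in a Hilbert space with $\langle U(x),U(x')\rangle=1-4g(x-x')$. For each cell $C$ and index $\alpha$, let $w_0(y)$ be the total weight of the $p_i\in C$ with $y_\alpha=y$ and $\sigma_\alpha$ even. Define $w_1(y)$ in the same way with $\sigma_\alpha$ odd. Let $T_{C,\alpha}=\sum_yw_0(y)w_1(y)$, and let $V_{C,\alpha}$ be the quantity $V$ of Lemma \ref{lem:twin} for these weights. With $S=\sum_i\lambda_iU(\Pi(p_i))$, definition (\ref{refined}) gives
\begin{equation}
\label{form}
\sum_{i,j}\lambda_i\lambda_j[1-4g'(p_i,p_j)]=\E\|S\|^2-8\kappa\tau\,\E\sum_{C,\alpha}T_{C,\alpha} .
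\end{equation}

Condition on the partition, $\theta$ and $(\xi_\alpha)$. The contributions of distinct cells to $S$ are then independent. By (\ref{simple}), the contribution of an $\alpha$-simple cell is a constant vector plus
\[
F_\theta(s+\zeta_C)\,[U(o+v_\alpha)-U(o)],
\]
and the vector in brackets has squared norm $8g(v_\alpha)$.

Each of $u_-$ and $u_+$ is the total weight of some subset of the points $p_i\in C$. Choose one of these two subsets at random, so that its mean weight is $\overline F_\theta(s)$. Send its points to $o+v_\alpha$ and the other $p_i\in C$ to $o$. Do this independently in all the simple cells, and let $\widetilde S$ be the new value of $S$. The conditional mean is unchanged, and each $\alpha$-simple cell lowers the conditional variance by $8g(v_\alpha)V_{C,\alpha}(\theta,s)$. Integrating over $(\xi_\alpha)$, $\theta$ and the partition, and using $g(v_\alpha)/L_\alpha=\tau$, we obtain
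\[
\E\|S\|^2\ \geq\ \E\|\widetilde S\|^2+4\tau\,\E\sum_{C,\alpha}V_{C,\alpha} .
\]
Here we used that $V_{C,\alpha}(\theta,s)=0$ for $s\notin I_{C,\alpha}$.

Every realization of $\widetilde S$ has the form $\sum_i\lambda_iU(x_i)$ with $x_i\in\Gamma$. Hence $\|\widetilde S\|\geq\gap(\lambda)$, by the gap inequalities for $g$. Also, $8\kappa T_{C,\alpha}\le4V_{C,\alpha}$ by Lemma \ref{lem:twin}. Therefore (\ref{form}) is at least $\gap(\lambda)^2$.

\emph{Sets of $k$ points.} Fix at most $k$ points, and put $\delta=1/(2k)$. We modify $\Pi$ on these points so that the first term of (\ref{refined}) becomes equal to $g'$. Lemma \ref{lem:closure} then concludes the proof.

Fix the partition, a cell $C$, an index $\alpha$, and a value $y$ taken by $y_\alpha$ at one of the given points of $C$. Consider the event that
\begin{enumerate}
\item $|\ell_\theta(y-y')|>\delta$ for all the other such values $y'$;
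\item $C$ is $\alpha$-simple, and is crossed at some $s$ with $|s-\ell_\theta(y)|\le\frac14$;
\item $|s+\zeta_C-\ell_\theta(y)|<\delta/2$.
\end{enumerate}
By (\ref{small}), its probability is at least $\frac12\cdot\frac1{4L_\alpha}\cdot\delta\geq\kappa/L_\alpha$. Use an independent coin to select a sub-event of probability exactly $\kappa/L_\alpha$. On this sub-event, exchange the images $o$ and $o+v_\alpha$ for the points of $C$ with $y_\alpha=y$ and $\sigma_\alpha$ odd. For a given cell, the events attached to different pairs $(\alpha,y)$ are disjoint.

Given $\theta$, $(\xi_\alpha)$ and the sub-event, the common image under $\Pi$ of the points of $C$ with $y_\alpha=y$ is uniform on $\{o,o+v_\alpha\}$, while the images of the other given points of $C$ are fixed. The exchange therefore preserves the conditional law of each image. It also preserves the conditional joint law of each pair of images, since distinct cells remain independent, with one exception. If two points of $C$ have $y_\alpha=y'_\alpha=y$ and $\sigma_\alpha-\sigma'_\alpha$ odd, their images were equal and now differ by $\pm v_\alpha$. For such a pair the mean value of $g$ increases by $g(v_\alpha)\kappa/L_\alpha=\kappa\tau$. Summing over $\alpha$ and averaging over the partition gives exactly (\ref{refined}).
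\end{proof}

\begin{lemma}
\label{lem:values}
Let $q\in Q$, $h\in\Gamma$ and $\sigma\in\Z$. Let $y\in\Z^2$ satisfy $2\|y\|_1\le L_\alpha$, and let $K$ be an integer with $1\le K\le L_\alpha/(8R)$. With $\gamma$ as in (\ref{gamma}),
\begin{align}
|g'(\iota_qh)-g(h)|&\le n\tau,\label{va}\\
|g'(j_\alpha(y,\sigma))-\tau\gamma(y,\sigma)|&\le n\tau\|y\|_1/\Lambda,\label{vb}\\
|g'(\iota_qv_\alpha-j_\alpha(2Kq,\sigma))-g(v_\alpha)+2K\tau\nu(q)|&\le n\tau.\label{vc}
\end{align}
\end{lemma}

\begin{proof}
For these lags, the second term of (\ref{refined}) vanishes, except at $j_\alpha(0,\sigma)$ with $\sigma$ odd, where it equals $\kappa\tau$.

In the first term, suppose for the moment that both points use the same $\zeta$. For the first lag, the images differ by $\pm h$. For the second, given $\theta$, they differ by $\pm v_\alpha$ with probability $|\ell_\theta(y)|/L_\alpha$ and coincide otherwise. For the third, they coincide with probability $2K|\ell_\theta(q)|/L_\alpha\le1$ and differ by $\pm v_\alpha$ otherwise. This gives the stated main terms.

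If the two points lie in different cells, restoring the true $\zeta$ of the second point changes its $\beta$-th integer part by at most one, and does so with probability at most $1/L_\beta$. By the triangle inequality, the error is at most $\sum_\beta g(v_\beta)/L_\beta=n\tau$. For the second lag, the cells differ with probability at most $\|y\|_1/\Lambda$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Let $\delta$ be the cut of a coloring $z:\Z^2\times\{0,1\}\to\{0,1\}$. For $y\in\Z^2$ and $q\in Q$, put
\[
\Delta_q(y)=\sum\,[\delta(p_-,p)+\delta(p,p_+)-\delta(p_-,p_+)],
\]
where the sum is over the eight triples $p_\pm=(y\pm q,\sigma_\pm)$, $p=(y,\sigma)$. Each term equals $0$ or $2$. Call $y$ \emph{split} if $z(y,0)\neq z(y,1)$, and \emph{good} if it is split and $\Delta_q(y)=0$ for all $q\in Q$.

If $y$ is good, then $z(y-q,\sigma_-)\neq z(y+q,\sigma_+)$ for all $q\in Q$ and all $\sigma_\pm$. Otherwise one of the two choices of $\sigma$ would give a term equal to $2$. In particular, $y+q$ is not split. So distinct good sites are more than $R$ apart in the maximum norm.

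Furthermore, for $1\le i\le R/2$, the square contour of radius $i$ around a good site carries both colors in the sheet $\sigma=0$. It therefore contains at least two nearest-neighbor edges whose ends have different colors. All these contours are disjoint, so each good site accounts for $R$ such edges of its own.

Let $\Omega=\{1,\dots,n\}^2$, and let $\mathcal E$ be the set of nearest-neighbor edges of $\{1-R,\dots,n+R\}^2\times\{0\}$. We have shown that
\[
\sum_{y\in\Omega}\delta((y,0),(y,1))\le\frac1R\sum_{\{p,p'\}\in\mathcal E}\delta(p,p')+\frac12\sum_{y\in\Omega}\sum_{q\in Q}\Delta_q(y).
\]
This inequality is linear in $\delta$ and involves finitely many points, so it holds for madograms. Apply it to the pullback of $m$ by $(y,\sigma)\mapsto y_1a+y_2b+\sigma w$. Then $\Delta_q(y)$ becomes $8[2\overline m(h_q)-\overline m(2h_q)]$. Dividing by $n^2$ and letting $n\to\infty$ gives (\ref{newineq}).
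\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:integers}]
Fix an even $R\geq2$, and put $\eta=1/(|Q|R^2)$ and $c=\kappa R/64$. A \emph{stage} consists of a stationary $k$-admissible $g$ on some $\Gamma=\Z^d$, a certificate $(A,B)$ with $A=\sum_{\alpha=1}^na_\alpha\delta_{v_\alpha}$ and all $a_\alpha>0$, and a number $\mu\in(0,\frac12]$ such that
\begin{equation}
\label{stage}
g(h)\geq\mu\quad\text{and}\quad\|h\|_1\le1/\mu\qquad\text{for all $h$ in the support of $A+B$}.
\end{equation}
Here $\delta_v$ is the unit mass at $v$. The initial stage is $\Gamma=\Z$, $g(h)=\frac12\one_{h\ \mathrm{odd}}$, $A=\delta_1$, $B=0$ and $\mu=\frac12$.

Given a stage, refine $g$ as in (\ref{refined}), with
\[
\Lambda=n/\eta,\qquad\tau=\mu/(8n\Lambda),\qquad K_\alpha=\lfloor L_\alpha/(8R)\rfloor .
\]
Then $L_\alpha\geq8n\Lambda$, so $g'$ is $k$-admissible by Lemma \ref{lem:admissible}. Also
\begin{equation}
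\label{sizes}
n\tau\le\frac{\eta\mu}8,\qquad\frac{g(v_\alpha)}{16R}\le K_\alpha\tau\le\frac{g(v_\alpha)}{8R} .
\end{equation}

\emph{Step 1: the new certificate.} Let $q$ be uniform in $Q$. Independently, let $\sigma$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $m$ on $\Gamma'$, write $m_\alpha=m\circ j_\alpha$. With $e_1,e_2$ the standard basis of $\Z^2$, define
\begin{align*}
A'(m)&=\sum_\alpha a_\alpha\Bigl\{\E\,m(\iota_qv_\alpha-j_\alpha(2K_\alpha q,\sigma))+2K_\alpha\,\E\,m_\alpha(q,\sigma)\\
&\hspace{3cm}+\frac{K_\alpha}{4|Q|R}\,[m_\alpha(e_1,0)+m_\alpha(e_2,0)]\Bigr\},\\
B'(m)&=\E\,B(m\circ\iota_q)+\sum_\alpha\frac{a_\alpha K_\alpha}{4|Q|}\,m_\alpha(0,1).
\end{align*}
Let $m\in\mathcal M(\Gamma')$. Since $m\circ\iota_q\in\mathcal M(\Gamma)$,
\[
\E\,B(m\circ\iota_q)\le\sum_\alpha a_\alpha\,\E\,m(\iota_qv_\alpha).
\]
The variable $\sigma$ has the law of a difference of two independent fair bits. Attaching independent bits to three points shows that $y\mapsto\E\,m_\alpha(y,\sigma)$ is subadditive. The triangle inequality then gives
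\[
\E\,m(\iota_qv_\alpha)\le\E\,m(\iota_qv_\alpha-j_\alpha(2K_\alpha q,\sigma))+K_\alpha\,\E\,m_\alpha(2q,\sigma).
\]
Finally, Theorem \ref{thm:ineq} for $m_\alpha$ reads
\[
\E\,m_\alpha(2q,\sigma)+\frac{m_\alpha(0,1)}{4|Q|}\le2\,\E\,m_\alpha(q,\sigma)+\frac{m_\alpha(e_1,0)+m_\alpha(e_2,0)}{4|Q|R}.
\]
These three inequalities give $B'(m)\le A'(m)$. So $(A',B')$ is a certificate, and the support of $A'$ has at most $6|Q|n$ elements.

\emph{Step 2: its value at $g'$.} We use Lemma \ref{lem:values} and (\ref{sizes}). For $y\in Q$, the error in (\ref{vb}) is at most $2R\eta\tau\le\tau/24$. In the first line of $A'(g')$, the terms $2K_\alpha\tau\nu(q)$ from (\ref{vb}) and (\ref{vc}) cancel. As $\nu(e_1)+\nu(e_2)=3$,
\[
A'(g')\le\sum_\alpha a_\alpha\Bigl\{g(v_\alpha)+n\tau+4R\eta K_\alpha\tau+\frac{K_\alpha\tau}{|Q|R}\Bigr\}\le(1+\eta)A(g).
\]
By (\ref{va}) and the equality $g'(j_\alpha(0,1))=\kappa\tau$,
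\[
B'(g')\geq(1-\eta)B(g)+\frac{\kappa}{64R|Q|}A(g)=(1-\eta)B(g)+c\eta\,A(g).
\]

Next, $\frac12\le\nu(q)\le3R$ for $q\in Q$. The lags of the new certificate that have the form (\ref{va}) or (\ref{vc}) therefore satisfy $g'\geq\mu/8$, and those of the form (\ref{vb}) satisfy $g'\geq\kappa\tau$. Their $\ell_1$ norms are at most $1/\mu+\frac12\max_\alpha L_\alpha+1\le1/\tau$, because $L_\alpha\le1/(2\tau)$. Hence (\ref{stage}) holds at the new stage with
\[
\mu'=\kappa\tau=\kappa\eta\mu/(8n^2).
\]

\emph{Step 3: iteration.} By Step 2, the ratio $\rho=B(g)/A(g)$ satisfies
\[
\frac c2-\rho'\le\frac{1-\eta}{1+\eta}\Bigl(\frac c2-\rho\Bigr).
\]
After $1/\eta\le6R^4$ refinements, we reach a stage with $\rho\geq c/4=\kappa R/256$. Since $n\le(6|Q|)^i$ after $i$ refinements, this stage has
\begin{equation}
\label{musize}
\log(4/\mu)\le C_kR^8\log R,
\end{equation}
where $C_k$ depends only on $k$.

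\emph{Step 4: transfer to $\Z$.} Let $(\Z^d,g,A,B,\mu)$ be this last stage. Choose an integer $b\geq\mu^{-2}$, and put $\chi(h)=\sum_ih_ib^{i-1}$. Let $[t]\in\{0,\dots,b-1\}^d$ be the vector of base-$b$ digits of $t$ modulo $b^d$. With $\xi$ uniform modulo $b^d$, define
\[
f(t-t')=\E\,g([t+\xi]-[t'+\xi]),\qquad\widetilde f(t)=\tfrac12f(t)+\tfrac\mu4\,\one_{t\neq0} .
\]
Both are $k$-admissible by Lemma \ref{lem:closure}, since $0$ and $\frac14\one_{t\neq0}$ are indicator variograms.

Let $h$ lie in the support of $A+B$. Then $[\chi(h)+\xi]-[\xi]=h$ with probability at least $1-\|h\|_1/b\geq1-\mu$. Thus $|f(\chi(h))-g(h)|\le\mu/2$, and $\frac14g(h)\le\widetilde f(\chi(h))\le g(h)$. Lemma \ref{lem:cert} gives $D(\widetilde f)\geq\kappa R/1024$.

Given a small $\varepsilon$, take the largest even $R$ with $C_kR^8\log R\le\log(1/\varepsilon)$. By (\ref{musize}), $\widetilde f(t)\geq\varepsilon$ for $t\neq0$. Moreover, $\kappa R/1024\geq(\log(1/\varepsilon))^{1/9}$ once $\varepsilon$ is small enough.
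\end{proof}

\begin{remark}
The mapping $f$ is periodic, and Step 4 applies equally on $\Z/b^d\Z$. This gives invariant distances on finite cyclic groups that satisfy all the gap inequalities and have unbounded distortion. The restriction on the exponent in \citep[Proposition 3.3]{ANV} thus cannot be removed, even if the triangle inequality is strengthened to $k$-admissibility.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assign independent fair signs to the cubes of a uniformly shifted grid of side $N^{-1/2}$. The resulting field has correlation $r(h)=\prod_i(1-\sqrt N|h_i|)_+$, which vanishes for $|h|\geq1$. In particular, $(1-r)/4$ belongs to $\mathcal G_{k,N}$, which is therefore nonempty.

For each integer $i\geq1$, let $\mathcal O_i$ be the set of $g\in\mathcal G_{k,N}$ whose restriction to the open ball of radius $1/i$ centered at the origin has distortion greater than $i$. This set is open, by lower semicontinuity. By stationarity, the set described in the theorem is $\bigcap_i\mathcal O_i$. By Baire's theorem, it suffices to prove that $\mathcal O_i$ is dense.

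Theorem \ref{thm:integers} provides a stationary $k$-admissible $f$ on $\Z$ and a finite set $T\subset\Z$ on which $f$ has distortion greater than $i$. Extend $f$ to $\R$ by
\[
f(t-t')=\E\,f(\lfloor t+\xi\rfloor-\lfloor t'+\xi\rfloor),
\]
with $\xi$ uniform on $[0,1]$. This extension is the linear interpolation of $f$, and it is $k$-admissible. For $g\in\mathcal G_{k,N}$, $\delta\in(0,1)$ and $s>0$, put
\[
g_s(h)=(1-\delta)\,g(h)+\frac\delta4\Bigl\{1-r(h)\,[1-4f(h_1/s)]\Bigr\}.
\]
By Lemma \ref{lem:closure}, $g_s\in\mathcal G_{k,N}$, and $|g_s-g|\le\delta/2$ everywhere. For each $t\in\Z$, we have $g_s(st,0,\dots,0)\to\delta f(t)$ as $s\to0$. By lower semicontinuity, for small $s$ the restriction of $g_s$ to $sT\times\{0\}^{N-1}$ has distortion greater than $i$. This set then lies in the ball of radius $1/i$, so $g_s\in\mathcal O_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nugget}]
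By Herglotz's theorem, $g(h)=\frac12\E\sin^2(\omega h/2)$ for some random frequency $\omega$. Let $\|t\|$ be the distance from $t$ to $2\pi\Z$, and let $\phi$ be an independent uniform phase. The indicator of $\{x:\cos(\omega x+\phi)>0\}$ has variogram $g^*(h)=\frac1{2\pi}\E\|\omega h\|$. Since $\sin^2(t/2)\le\|t\|/2$, we have $g\le\frac\pi2g^*$.

If $\pi2^{-i-1}<\|t\|\le\pi2^{-i}$, then $\sin^2(2^it/2)\geq\frac12$. With $J=\lceil\log_2(1/\varepsilon)\rceil$, it follows that
\[
\|t\|\le\pi2^{-J}+2\pi\sum_{i=0}^{J-1}2^{-i}\sin^2(2^it/2).
\]
For $h\neq0$, the triangle inequality now gives
\[
g^*(h)\le\frac\varepsilon2+2\sum_{i=0}^{J-1}2^{-i}g(2^ih)\le(2J+1)\,g(h).
\]
Hence $D(g)\le\frac\pi2(2J+1)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iso}]
Let $r,s>0$ and $n=\max(2,\lceil s/r\rceil)$. If $N\geq2$, a vector of length $s$ is a sum of $n$ vectors of length $r$. If $\varphi$ is nondecreasing, then $\varphi(s)\le\varphi(nr)$. In both cases, $\varphi(s)\le(2+s/r)\varphi(r)$.

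The function $\widehat\varphi(s)=\inf_{r>0}(2+s/r)\varphi(r)$ is concave and nondecreasing, and $\varphi\le\widehat\varphi\le3\varphi$ on $(0,\infty)$. It is bounded and tends to $0$ at the origin. Thus $\widehat\varphi(s)=\int\min(1,s/t)\,F(dt)$ for a finite measure $F$ on $(0,\infty)$. The mapping
\[
m(h)=\frac e{e-1}\int(1-e^{-|h|/t})\,F(dt)
\]
is a mixture of exponential variograms, hence a multiple of an indicator variogram \citep[Example 3]{ELMM2026}. It satisfies $g\le m\le\frac{3e}{e-1}g$, and $\frac{3e}{e-1}<5$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:twin}]
Refine $g(h)=\frac12\one_{h\ \mathrm{odd}}$ with $n=1$, $v_1=1$ and $\tau=1/(16\Lambda)$. By (\ref{vb}), $\tau^{-1}g'\circ j_1$ tends to $\gamma$ pointwise as $\Lambda\to\infty$. Being a variogram, being hypermetric, and being a madogram on sets of $k$ points are preserved by positive scaling and by pointwise limits. So $\gamma$ has these properties, by Lemma \ref{lem:admissible}. If $\gamma$ were a madogram, then (\ref{newineq}) with $a=(e_1,0)$, $b=(e_2,0)$ and $w=(0,1)$ would give $\kappa\le3/R$ for every even $R$, which is impossible.
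\end{proof}

\end{document}
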